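# Near-Optimal Speedup for Nonsmooth Decentralized Optimization over Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth losses, stochastic Push-Pull attains linear speedup on every strongly connected digraph, so the network eventually drops out of the rate. This paper determines what replaces that law when the losses have kinks. We study heterogeneous convex and weakly convex losses on a fixed, known, strongly connected digraph. In each round, a node makes one stochastic subgradient query and sends messages of unrestricted size.

We define a metric $\Phi$ by an explicit convex program in the directed distances, the noise level and the size of the kinks. For small $\epsilon$, a multi-step push-pull method needs $O(R^2\Phi^2/\epsilon^2)$ rounds for convex problems on a ball of radius $R$. It needs $O(L\Delta\Phi^2/\epsilon^4)$ rounds for $L$-weakly convex problems with initial gap $\Delta$. For positive kink size, we prove matching lower bounds on every such digraph for zero-respecting algorithms in high dimension, up to factors $O(\log n)$ and $O(\log^3 n)$ respectively.

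Neighborhood sizes do not determine the answer. Two digraphs can have the same diameter, and the same in-, out- and round-trip ball sizes within a factor of two, while their optimal complexities differ by a factor $\tilde\Omega(n^{1/3})$.

## 1 Introduction

Consider $n$ nodes that communicate along the edges of a digraph and jointly solve

$$\min_x\ f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

Node $i$ observes only stochastic subgradients of $f_i$, with variance $\sigma^2$, and the $f_i$ may be unrelated to one another. The basic question is how many nodes' worth of noise reduction the network can deliver.

### 1.1 Decentralized algorithms over digraphs

Push-Pull [1, 2] mixes models with row-stochastic weights and gradients with column-stochastic weights. Liang, Luo and Yuan [3] proved that it has linear speedup for smooth nonconvex losses on every strongly connected digraph; see also [4]. They observed that the tracking error does not vanish at any single step, but does cancel over a window of steps. Wang et al. [5] showed that Push-Pull can lose this speedup on time-varying digraphs.

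These analyses rely on smoothness. Nodes that disagree slightly then see almost the same gradients, so communication delay is a lower-order effect. Near a kink, an arbitrarily small disagreement can change a subgradient by a constant $G$.

### 1.2 Speedup without smoothness

With exact subgradients on undirected graphs, the network affects only a lower-order term [6]. With noise, there are two standard options. Communication sliding [7] keeps the network out of the leading term, but does not reduce $\sigma^2$. Global minibatching [8] replaces $\sigma^2$ by $\sigma^2/n$, but multiplies $G^2$ by the diameter $D$.

The closest work is by Tyurin and Richtárik [9]. For *identical* losses, they collect a minibatch at one pivot node, which gives upper bounds in terms of round-trip distances, including for nonsmooth convex losses. Their lower bound for identical smooth losses uses one-way distances, and matches up to $\log n$ when distances are symmetric. With heterogeneous losses, one well-connected cluster cannot do the work for all nodes.

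On a single machine, weakly convex problems have complexity of order $\epsilon^{-4}$ [10, 11, 12].

### 1.3 Motivation and main results

This leaves two questions.

- **Q1.** What is the best speedup that a given digraph permits for heterogeneous nonsmooth losses?
- **Q2.** Is it determined by how many nodes lie within each distance of each node?

We answer Q1 up to logarithms, using the metric $\Phi$ defined in (3). Let $\Lambda=1+\ln n$. In the model of Section 2, for every strongly connected digraph, every $G>0$ and all sufficiently small $\epsilon$, the optimal numbers of rounds for zero-respecting algorithms satisfy

$$\frac{c}{\Lambda}\frac{R^2\Phi^2}{\epsilon^2}\le T_{\rm cvx}(\epsilon)\le C\frac{R^2\Phi^2}{\epsilon^2},\qquad
\frac{c}{\Lambda^3}\frac{L\Delta\Phi^2}{\epsilon^4}\le T_{\rm ncvx}(\epsilon)\le C\frac{L\Delta\Phi^2}{\epsilon^4}.\tag{1}$$

Here $c,C>0$ are absolute constants. The upper bounds need no bounded-gradient or bounded-heterogeneity assumption. They also hold for $G=0$, where $\Phi^2=\sigma^2/n$. Linear speedup is thus the smooth endpoint of the formula.

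The answer to Q2 is negative (Proposition 2).

**Table 1.** Order of the coefficient of $R^2/\epsilon^2$ for heterogeneous convex losses.

| Method | Topology | Coefficient | Ring with $\sigma^2=nG^2$ |
|---|---|---|---|
| Communication sliding [7] | undirected | $G^2+\sigma^2$ | $nG^2$ |
| Global minibatching [8] | digraph | $(D+1)G^2+\sigma^2/n$ | $nG^2$ |
| Theorem 6 | digraph | $\Phi^2$ | $\sqrt n\,G^2$ |
| Lower bound, Theorem 10 | digraph | $\Phi^2/\Lambda$ | $\sqrt n\,G^2/\Lambda$ |

Section 2 defines the model and the metric. Section 3 answers Q2. Sections 4 and 5 prove the two sides of (1).

## 2 Notations, Assumptions and Metrics

**Notations.** Norms are Euclidean, $a_+=\max\{a,0\}$, and $0/0=0$. Let $d_{ij}$ be the length of a shortest directed path from $i$ to $j$. Put $D=\max_{i,j}d_{ij}$ and $m=D+1$. Fix $L>0$ and $G,\sigma\ge0$ with $S:=G^2+\sigma^2>0$. If $G>0$, put $\kappa=S/G^2$.

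**Assumption 1 (Graph).** The digraph is fixed, strongly connected and known to all nodes.

**Assumption 2 (Losses).** Each $f_i+\frac L2\|\cdot\|^2$ is convex on $\mathbb R^p$, and $f_i$ has a subgradient selection $f_i'$ with

$$\|f_i'(x)-f_i'(y)\|\le G+L\|x-y\|.\tag{2}$$

For $G=0$ this is $L$-smoothness. It also covers every $L$-weakly convex function that is $(G/2)$-Lipschitz.

**Assumption 3 (Oracle).** A query by node $i$ at $x$ uses a fresh independent sample and returns $g$ with $\mathbb Eg=f_i'(x)$ and $\mathbb E\|g-f_i'(x)\|^2\le\sigma^2$.

**Algorithms.** In each round, every node makes at most one query and then sends arbitrary messages to its out-neighbors. The reply at node $i$ in round $t$ can therefore affect the query at node $j$ in round $t'$ only if $t'\ge t+\max\{1,d_{ij}\}$. We write $(i,t)\prec(j,t')$ for this partial order.

An algorithm started at $x^0=0$ is *zero-respecting* [13] if each query is supported on the union of the supports of the replies that precede it in this order, and the output is supported on the union of the supports of all replies. It may be randomized. Our methods belong to this class.

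We consider two tasks.

- **Convex.** The $f_i$ are convex and $X=\{x:\|x-x^0\|\le R\}$. Find $\hat x\in X$ with $\mathbb Ef(\hat x)-\min_Xf\le\epsilon$.
- **Nonconvex.** Given $f(x^0)-\inf f\le\Delta$, find $\hat x$ with $\mathbb E\mathcal M(\hat x)\le\epsilon$, where
$$\mathcal M(x)=2L\|x-x^+\|,\qquad x^+=\arg\min_y\{f(y)+L\|y-x\|^2\}.$$

The quantity $\mathcal M$ is the norm of the Moreau envelope gradient [10]. If $G=0$, then $\frac12\mathcal M\le\|\nabla f\|\le\frac32\mathcal M$. Let $T_{\rm cvx}(\epsilon)$ and $T_{\rm ncvx}(\epsilon)$ be the least numbers of rounds in which a zero-respecting algorithm solves all instances in all dimensions.

**Metrics.** Call $b\in\mathbb R^n$ a *clock* if

$$d^b_{ij}:=d_{ij}+b_j-b_i\ge0\quad\text{for all }i,j.$$

If node $i$ sets its watch ahead by $b_i$, then $d^b_{ij}$ is the apparent delay from $i$ to $j$. This is Johnson's reweighting of shortest paths [14]. Define

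$$\Phi:=\max\Big\{\frac1n\sum_i\sqrt{v_i}\ :\ v\ge0,\ \ b\text{ a clock},\ \ \sum_i\big(v_i-G^2d^b_{ij}\big)_+\le S\ \text{ for all }j\Big\}.\tag{3}$$

For $b=0$, the constraints are those of the dual facility-location program [15]. The term $i=j$ gives $v_j\le S$, so the feasible $v$ form a polytope and the maximum is attained. A single node has $\Phi^2=S$. We therefore call $n_\star:=S/\Phi^2$ the *speedup* of the digraph.

**Proposition 1.**

(a) $G^2+\sigma^2/n\le\Phi^2\le\min\{S,\ S/n+G^2D\}$.

(b) On a vertex-transitive digraph, (3) has a maximizer with constant $v$, and
$$\Phi^2=\min_{1\le k\le n}\{S/k+G^2\bar d_k\},$$
where $\bar d_k$ is the mean of the $k$ smallest distances into a node, including zero.

*Proof.* (a) The pair $v_i=G^2+\sigma^2/n$, $b=0$ is feasible. For the upper bound, drop the positive parts and average the constraints over $j$. The clock cancels and leaves $\sum_iv_i\le S+nG^2D$. Now use Jensen's inequality and $v_i\le S$.

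(b) The program is concave, so we may average a maximizer over all automorphisms. This makes $v$ and $b$ constant. The constraint then reads $\max_kk(v-G^2\bar d_k)\le S$. ∎

## 3 Why Neighborhood Sizes Do Not Determine the Speedup

Let $G>0$. By Proposition 1, the complete graph has $n_\star\asymp\min\{n,\kappa\}$. The directed ring has $n_\star\asymp\min\{n,\sqrt\kappa\}$, the same order as the undirected ring, although every round trip between distinct nodes takes $n$ rounds. So short round trips are not necessary for speedup. The next result shows that large one-way neighborhoods are not sufficient.

The in-, out- and round-trip balls of radius $r$ at $i$ are the sets of $j$ with $d_{ji}\le r$, $d_{ij}\le r$ and $d_{ij}+d_{ji}\le r$, respectively.

**Proposition 2.** Let $\kappa\ge3$ be an integer and $n=\kappa^3+\kappa^2$. There are strongly connected digraphs $\mathcal G_1,\mathcal G_2$ on the same $n$ nodes with the same diameter, whose three ball sizes agree within a factor of two at every node and radius, such that

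$$n_\star(\mathcal G_1)\le2,\qquad n_\star(\mathcal G_2)\ge\kappa/16.$$

*Proof.* Take $\kappa$ layers of $\kappa^2$ workers each, and a directed path of $\kappa^2$ relays. In $\mathcal G_1$, every worker points to all workers in later layers and to the first relay. The last relay points to every worker. To obtain $\mathcal G_2$, order each of the inner layers $2,\dots,\kappa-1$ and add all forward edges within it.

Both diameters equal $\kappa^2+1$. Only distances within an inner layer change. A ball that changes gains fewer than $\kappa^2$ nodes, and it already contains another full layer. This proves the claim about balls.

On $\mathcal G_1$, set $b=a\kappa$ on layer $a$ and $b=\kappa^2+\kappa+1-l$ at the $l$-th relay. Every edge has nonnegative apparent delay, and every edge leaving a worker has apparent delay at least $\kappa$. Hence $v=S$ on workers and $v=0$ on relays is feasible. This gives $\Phi\ge\frac34\sqrt S$.

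On $\mathcal G_2$, take any feasible $(v,b)$. Split the $n'=(\kappa-2)\kappa^2$ inner workers into consecutive groups of size $\kappa$, arranged cyclically. The distance from a group to the next is $1$, except for one distance of $\kappa^2+1$. In the constraint for $j$, keep only the terms from the preceding group and drop the positive parts. Average over $j$ within each group and sum over the groups. The clock cancels, so

$$\sum_{i\text{ inner}}v_i\le\frac{n'}\kappa S+G^2(n'+\kappa^3)\le5G^2n'.$$

The remaining $3\kappa^2$ nodes have $v_i\le\kappa G^2$. Therefore $\Phi\le(\sqrt5+3/\sqrt\kappa)G\le4G$. ∎

By (1), the optimal complexities on these two digraphs differ by a factor $\tilde\Omega(n^{1/3})$ for small $\epsilon$, in both tasks.

## 4 Convergence Analysis: A Multi-Step Push-Pull Method

The method does not try to keep the nodes in agreement at each step. Following the multi-step viewpoint of [3], it controls only sums over windows. Within a window, models circulate and gradients are pooled according to weights obtained from the dual of (3).

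### 4.1 Weights and algorithm

Put $\tau_{ij}=d_{ij}+1$. These delays satisfy the strict triangle inequality

$$\tau_{il}+\tau_{lj}>\tau_{ij}.\tag{4}$$

**Lemma 3 (Weights).** There are nonnegative matrices $P,F$ with $\sum_jP_{ij}=1$ and $\sum_jF_{ij}=\sum_jF_{ji}$ for all $i$, such that

$$\sum_{i,j}F_{ij}\tau_{ij}\le2n\Phi,\qquad\sum_{i,j}\frac{G^2P_{ij}^2}{F_{ij}}\le n\Phi,\qquad\sum_{i,j}\frac{\sigma^2P_{ij}^2}{F_{jj}}\le n\Phi.\tag{5}$$

*Proof.* Let $v^*$ maximize (3). A strictly positive feasible vector exists and the square root has infinite slope at zero, so $v^*>0$. Put $c_i=1/\sqrt{v_i^*}$. By first-order optimality, $v^*$ also maximizes $\sum_ic_iv_i$ over the feasible set, with value $n\Phi$. The inactive constraints $v\ge0$ may be dropped.

Introduce variables $s_{ij}\ge0$ for the positive parts. With multipliers $y,y',o\ge0$, this linear program has Lagrangian

$$\sum_ic_iv_i+\sum_{i,j}y_{ij}(s_{ij}-v_i+G^2d^b_{ij})+\sum_jo_j\Big(S-\sum_is_{ij}\Big)+G^2\sum_{i\ne j}y'_{ij}d^b_{ij}.$$

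Set $y'_{jj}=0$. Strong duality gives multipliers such that $G^2(y+y')$ has equal row and column sums, and

$$\sum_jy_{ij}=c_i,\qquad y_{ij}\le o_j,\qquad S\sum_jo_j+G^2\sum_{i,j}(y+y')_{ij}d_{ij}=n\Phi.$$

Define $P_{ij}=y_{ij}/c_i$ and $F=G^2(y+y')+S\,{\rm Diag}(o)$. The first bound in (5) follows from $\tau_{ij}\le2d_{ij}$ for $i\ne j$ and $F_{jj}\le2So_j$. Also $F_{ij}\ge G^2y_{ij}$ and $F_{jj}\ge\sigma^2y_{ij}$. Hence each of the other two sums is at most

$$\sum_{i,j}P_{ij}^2/y_{ij}=\sum_i1/c_i=n\Phi.\qquad∎$$

Consider the convex task. Fix a number $K$ of windows and set

$$M=Km,\qquad\eta=\frac R{\sqrt M},\qquad H=G+LR+\frac\sigma{\sqrt M},\qquad\beta=\frac HR,$$

$$W=\frac F\eta+L(P+P^\top),\qquad\omega_j=\sum_iW_{ij}=\sum_iW_{ji}>0,\qquad\nu_j=\sum_iP_{ij}.$$

Bold letters denote stacks of $n$ vectors, with $\langle\mathbf a,\mathbf a'\rangle_\nu=\frac1n\sum_j\nu_j\langle a_j,a_j'\rangle$. Let $J$ replace every entry of $\mathbf a$ by $\frac1n\sum_j\nu_ja_j$. Since $\sum_j\nu_j=n$, this is the orthogonal projection onto constant stacks. Entries with $\nu_j=0$ play no role in this inner product.

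**Algorithm 1 (Multi-step push-pull).** Set $x_i^t=x^0$ for $t\le0$. Node $i$ averages $M$ replies at $x^0$ to obtain $\hat g_i$. Initialize the anchors by

$$\mathbf w^0=\mathbf x^0+(I-J)\hat{\mathbf s}/\beta,\qquad\hat s_j=\frac{\sum_iP_{ij}\hat g_i}{\nu_j}.$$

For $k=0,\dots,K-1$:

1. Each node draws fresh replies $g_i^s$ at $x_i^s$ for $s=km-D,\dots,km$, in this order. Older replies are discarded.
2. For $t=km+1,\dots,(k+1)m$, node $j$ computes
$$x_j^t=\Pi_X\left[\frac{\sum_iW_{ij}x_i^{t-\tau_{ij}}-\sum_iP_{ij}g_i^{t-\tau_{ij}}+\beta\nu_jw_j^k}{\omega_j+\beta\nu_j}\right]\tag{6}$$
and draws $g_j^t$ at $x_j^t$.
3. Let $\bar{\mathbf x}^k$ be the average of these $m$ iterates, and set
$$\mathbf w^{k+1}=J\bar{\mathbf x}^k+(I-J)(\mathbf w^k-\bar{\mathbf x}^k).\tag{7}$$

The output $\hat x$ is the common entry of $J\bar{\mathbf x}$, where $\bar{\mathbf x}=\frac1K\sum_k\bar{\mathbf x}^k$.

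In (6), models are pulled with the row-stochastic weights $W_{ij}/\omega_j$, and gradients are pushed by the column-stochastic matrix $P^\top$. Update (7) is a Douglas–Rachford step [16] on window averages. Feeding averaged inner iterates to an outer primal-dual step follows the sliding idea of [7].

All vectors are relayed along shortest paths. Since $\tau_{ij}>d_{ij}$, the inputs of (6) arrive in time. Initialization takes $M+D$ rounds. A window takes $2m+D$ rounds, including the broadcast of its averages. The total is at most $5M$.

### 4.2 Technical lemmas

Let $u$ minimize $f$ on $X$. Put $h_j=\sum_iP_{ij}f_i$, so that $\frac1n\sum_jh_j=f$. Define

$$\mathcal R=\frac1{nM}\sum_{k=0}^{K-1}\sum_{t=km+1}^{(k+1)m}\sum_j\Big[h_j(x_j^t)-h_j(u)+\beta\nu_j\langle x_j^t-w_j^k,x_j^t-u\rangle\Big].$$

**Lemma 4 (Multi-step descent).** $\ \mathbb E\mathcal R\le\dfrac{5R\Phi}{2\sqrt M}+\dfrac{LR^2}K$.

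*Proof.* Fix $j$ and a step $t$ in window $k$. Write $x=x_j^t$, $x_i=x_i^{t-\tau_{ij}}$, $g_i=g_i^{t-\tau_{ij}}$ and $\delta_i=\|x-x_i\|$. The optimality condition for the projection in (6) gives

$$\sum_iP_{ij}\langle g_i,x-u\rangle+\beta\nu_j\langle x-w_j^k,x-u\rangle\le\frac12\sum_iW_{ij}\big(\|x_i-u\|^2-\|x-u\|^2-\delta_i^2\big).$$

Integrating (2) along a segment and using convexity,

$$f_i(x)-f_i(u)\le\langle f_i'(x_i),x-u\rangle+G\delta_i+\tfrac L2\delta_i^2.$$

Since $W_{ij}\ge F_{ij}/\eta+LP_{ij}$, we have

$$P_{ij}\big(G\delta_i+\tfrac L2\delta_i^2\big)-\tfrac12W_{ij}\delta_i^2\le\frac{\eta G^2P_{ij}^2}{2F_{ij}}.$$

Put $e=\sum_iP_{ij}(g_i-f_i'(x_i))$. The $(t,j)$ summand of $\mathcal R$ is therefore at most

$$\frac12\sum_iW_{ij}\big(\|x_i-u\|^2-\|x-u\|^2\big)+\frac\eta2\sum_i\frac{G^2P_{ij}^2}{F_{ij}}-\langle e,x-u\rangle.\tag{8}$$

*The noise term.* Condition on everything before window $k$. This fixes $\mathbf w^k$ and all earlier iterates. By step 1, all samples used in the window are fresh.

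By induction using (4), an iterate $x_l^{t'}$ can depend on the sample behind $g_i^s$ only if $s\le t'-\tau_{il}$. Since (4) is strict, none of the points $x_1,\dots,x_n$ depends on any of the $n$ samples behind $g_1,\dots,g_n$.

Now condition also on all other samples. The terms of $e$ are then independent and centered. Let $\tilde x$ be (6) with each $g_i$ replaced by $f_i'(x_i)$. This point is fixed by the conditioning, and $\|x-\tilde x\|\le\|e\|/\omega_j$. Thus

$$-\mathbb E\langle e,x-u\rangle=-\mathbb E\langle e,x-\tilde x\rangle\le\frac{\mathbb E\|e\|^2}{\omega_j}\le\eta\sum_i\frac{\sigma^2P_{ij}^2}{F_{jj}}.$$

*The distance terms.* For each $i,j$,

$$\sum_{t=1}^M\|x_i^{t-\tau_{ij}}-u\|^2\le\tau_{ij}R^2+\sum_{t=1}^M\|x_i^t-u\|^2.$$

The matrix $W$ has equal row and column sums. The first term of (8), summed over $t$ and $j$, is therefore at most

$$\frac{R^2}2\sum_{i,j}W_{ij}\tau_{ij}\le nR^2\Big(\frac\Phi\eta+Lm\Big).$$

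Combining these estimates with (5) gives $\mathbb E\mathcal R\le R^2\Phi/(\eta M)+LR^2/K+\frac32\eta\Phi$. Substitute $\eta=R/\sqrt M$. ∎

**Lemma 5 (Agreement over windows).** $\ \mathbb Ef(\hat x)-f(u)\le\mathbb E\mathcal R+HR/K$.

*Proof.* Let $s_j=\nu_j^{-1}\sum_iP_{ij}f_i'(\hat x)$, and put $\mathbf q=(I-J)\mathbf s/\beta$ and $\mathbf w^*=\mathbf u+\mathbf q$. The following computation is pathwise, so $\mathbf q$ may depend on the whole run.

Separating the $J$ and $I-J$ components in (7) gives

$$\begin{aligned}\langle\bar{\mathbf x}^k-\mathbf w^k,\bar{\mathbf x}^k-\mathbf u\rangle_\nu+\langle\mathbf q,\bar{\mathbf x}^k\rangle_\nu&=\langle\mathbf w^{k+1}-\mathbf w^k,\mathbf w^{k+1}-\mathbf w^*\rangle_\nu\\&\ge\tfrac12\|\mathbf w^{k+1}-\mathbf w^*\|_\nu^2-\tfrac12\|\mathbf w^k-\mathbf w^*\|_\nu^2.\end{aligned}$$

Apply Jensen's inequality to $h_j$ over the whole run, and to the quadratic terms of $\mathcal R$ over each window. Telescoping yields

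$$\mathcal R\ge\frac1n\sum_jh_j(\bar x_j)-f(u)-\beta\langle\mathbf q,\bar{\mathbf x}\rangle_\nu-\frac\beta{2K}\|\mathbf w^0-\mathbf w^*\|_\nu^2.$$

The subgradient inequality at $\hat x$ gives

$$\frac1n\sum_jh_j(\bar x_j)\ge f(\hat x)+\langle\mathbf s,(I-J)\bar{\mathbf x}\rangle_\nu=f(\hat x)+\beta\langle\mathbf q,\bar{\mathbf x}\rangle_\nu.$$

Finally, $\|\mathbf w^0-\mathbf w^*\|_\nu^2\le R^2+\|\hat{\mathbf s}-\mathbf s\|_\nu^2/\beta^2$. Jensen's and Minkowski's inequalities, together with (2), give

$$\mathbb E\|\hat{\mathbf s}-\mathbf s\|_\nu^2\le\frac1n\sum_i\mathbb E\|\hat g_i-f_i'(\hat x)\|^2\le H^2.$$

The claim follows from $\beta=H/R$. ∎

### 4.3 Main theorems

**Theorem 6 (Convex upper bound).** Under Assumptions 1–3 with convex $f_i$, Algorithm 1 uses at most $5M$ rounds and satisfies

$$\mathbb Ef(\hat x)-\min_Xf\le\frac{5R\Phi}{2\sqrt M}+\frac{mR}M\Big(G+2LR+\frac\sigma{\sqrt M}\Big).$$

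*Proof.* Combine Lemmas 4 and 5. ∎

**Theorem 7 (Nonconvex upper bound).** Under Assumptions 1–3,

$$T_{\rm ncvx}(\epsilon)=O\left(\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big[\frac{\Phi^2}{\epsilon^2}+m+\frac{mG}\epsilon+\Big(\frac{m\sigma}\epsilon\Big)^{2/3}\Big]\right).$$

*Proof.* We use an inexact proximal-point scheme, as in [11]. Set $R=\epsilon/(6L)$ and $z_0=x^0$. Given $z_l$, run Algorithm 1 on the ball $X_l$ of radius $R$ about $z_l$, with losses $\tilde f_i=f_i+L\|\cdot-z_l\|^2$. Call its output $z_{l+1}$.

These losses are convex and satisfy (2) with constants $(G,3L)$. By Theorem 6, a constant multiple of the bracketed number of rounds gives expected error at most $R\epsilon/12=LR^2/2$.

Let $\rho_l=\|z_l-z_l^+\|$. The average $\tilde f$ is $L$-strongly convex, so $\tilde f(z_l^+)\le f(z_l)-L\rho_l^2/2$. If $\rho_l\ge R$, moving a distance $R$ toward $z_l^+$ lowers $\tilde f$ by at least $LR\rho_l/2$. In every case,

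$$\min_{X_l}\tilde f\le f(z_l)-\tfrac{LR}2(\rho_l-R).$$

Since $f\le\tilde f$, we obtain

$$\mathbb Ef(z_{l+1})\le\mathbb Ef(z_l)-\tfrac{LR}2(\mathbb E\rho_l-2R).$$

Sum over $Q=\lceil2\Delta/(LR^2)\rceil$ steps to get $\frac1Q\sum_{l<Q}\mathbb E\rho_l\le3R$. A uniformly chosen $z_l$ therefore has $\mathbb E\mathcal M\le6LR=\epsilon$. ∎

**Remark 1.** A uniformly continuous gradient satisfies (2) for every $G>0$, with some $L$ depending on $G$. If $\sigma>0$, taking $G^2=\sigma^2/(nm)$ gives $\Phi^2\le2\sigma^2/n$. Convex losses with uniformly continuous gradients therefore admit linear speedup on every strongly connected digraph.

## 5 Lower Bounds

Throughout this section, $G>0$ and $(v,b)$ maximizes (3). Put $r_i=v_i/G^2\in(0,\kappa]$, and let $\ell_i$ be the least power of two that is at least $\max\{1,r_i\}$.

Mark each pair $(i,t)$ with $1\le t\le T$ independently with probability $1/\kappa$. Our oracles reveal new information only at marked pairs, as in the probabilistic zero-chains of [17].

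### 5.1 Technical lemmas

Give each coordinate a nonnegative *rank*. Let ${\rm prog}(x)$ be the largest rank in the support of $x$, with ${\rm prog}(0)=0$.

**Lemma 8 (Speed of information).** Let $\gamma>0$. Suppose that the reply $g$ to any query $x$ at $(i,t)$ satisfies

$${\rm prog}(g)\le{\rm prog}(x)+\gamma\ell_i\,\mathbb 1\{(i,t)\text{ is marked}\}.$$

If $T\ge D+\kappa$, then the output of any $T$-round zero-respecting algorithm has ${\rm prog}(\hat x)\le20\gamma\Lambda T$ with probability at least $1/2$.

*Proof.* Let $Y$ be the maximum of $\sum\ell_i$ over all $\prec$-chains of marked pairs. By induction on rounds, the progress of a reply is at most $\gamma$ times the weight of some marked chain ending at or before that pair. Hence ${\rm prog}(\hat x)\le\gamma Y$. By Markov's inequality, it suffices to show $\mathbb EY\le10\Lambda T$.

Define the apparent time $\theta(i,t)=t+b_i$. If $(i,t)\prec(j,t')$, then $\theta(j,t')-\theta(i,t)\ge d^b_{ij}$. For real $s$, let

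$$\mathcal C(j,s)=\{(i,t):\ d^b_{ij}\le s-\theta(i,t)<r_i-1\}.$$

Node $i$ contributes at most $(r_i-d^b_{ij})_+$ integers $t$ to this set. So (3) gives $|\mathcal C(j,s)|\le\kappa$. The number $Z(j,s)$ of its marked elements is binomial with mean at most one. Consequently,

$$\mathbb E\max_jZ(j,s)\le\ln\sum_j\mathbb Ee^{Z(j,s)}\le\ln n+2.$$

Fix a marked chain. Attach to each of its pairs the possibly empty interval $[\theta(i,t),\theta(i,t)+r_i-1)$. Among the pairs whose interval contains $s$, let the last one be at node $j$. All these pairs then belong to $\mathcal C(j,s)$. Integrating over $s$ gives

$$\sum_{\text{chain}}(r_i-1)_+\le\int\max_jZ(j,s)\,ds.$$

Since $|b_i-b_j|\le D$, the integrand vanishes outside a fixed interval of length $T+D+\kappa\le2T$. A chain has at most $T$ elements, and $\ell_i\le2+2(r_i-1)_+$. Therefore

$$\mathbb EY\le2T+4T(\ln n+2)\le10\Lambda T.\qquad∎$$

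For the nonconvex task we chain together many blocks. Smooth gates of this kind go back to [13], and Li and Pan [12] use blocks for the single-machine weakly convex bound. Here we need an instance that splits into a Lipschitz convex part and a smooth part, so that only selected nodes hold the kinks.

Let $\phi$ equal $0$ on $(-\infty,\frac12]$, $8(s-\frac12)^2$ on $[\frac12,\frac34]$, $1-8(1-s)^2$ on $[\frac34,1]$, and $1$ on $[1,\infty)$. Let $\varrho(s)=\int_0^s\min\{1,t_+\}\,dt$.

The variable $x$ consists of blocks $(z_a,y_a)\in\mathbb R\times\mathbb R^N$ for $a=1,\dots,Q$. Put $\chi_0=1$ and

$$\zeta_a=\frac{z_a}{\sqrt N},\qquad\chi_a=\phi\Big(\frac1N\sum_j\phi(y_{a,j})\Big),\qquad V_a=\big(\zeta_a-\min_jy_{a,j}\big)_+,$$

$$\psi(x)=\|V\|,\qquad\Gamma(x)=\sum_{a=1}^Q\big[\varrho(2\chi_{a-1}-\zeta_a)-2\chi_{a-1}\big].$$

Select $\psi'=0$ when $V=0$. Otherwise, select the subgradient that uses the first minimizing index in each block. Give $z_a$ rank $(a-1)N/2$, and give $y_{a,j}$ rank $(a-1)N/2+j$.

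**Lemma 9 (Hard instance).** Let $C_0=1665$.

(a) $\psi$ is convex and $\sqrt2$-Lipschitz, $\Gamma$ is $(C_0/N)$-smooth, and $(\psi+\Gamma)(0)-\inf(\psi+\Gamma)\le2Q$.

(b) ${\rm prog}(\nabla\Gamma(x))\le{\rm prog}(x)$ and ${\rm prog}(\psi'(x))\le{\rm prog}(x)+1$.

(c) If $\partial(\psi+\Gamma)(x)$ contains a vector of norm less than $1/\sqrt{2N}$, then every $y_{a,j}>1$.

*Proof.* (a) The $V_a$ are nonnegative, convex, $\sqrt2$-Lipschitz functions of disjoint blocks. This gives the claims about $\psi$.

We have $0\le\phi'\le4$, and $\phi'$ is $16$-Lipschitz. Hence $\|\nabla\chi_a\|\le16/\sqrt N$, and $\nabla\chi_a$ is $(320/N)$-Lipschitz. Each summand of $\Gamma$ therefore has smoothness constant at most $(32^2+1+640)/N=C_0/N$. Different summands involve disjoint variables.

The gap bound follows from $\psi\ge\psi(0)=0$, $\Gamma(0)\le0$ and $\Gamma\ge-2Q$.

(b) Since $\phi'(0)=0$, the derivative of $\Gamma$ in $y_{a,j}$ vanishes when $y_{a,j}=0$. If $z_a=0$, the derivative in $z_a$ is nonzero only when $\chi_{a-1}>0$. In that case either $a=1$ and $z_a$ has rank zero, or $y_{a-1}$ has more than $N/2$ nonzero entries, one of which outranks $z_a$.

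The vector $\psi'$ is supported on blocks with $V_a>0$, and these blocks of $x$ are nonzero. In such a block it involves only $z_a$, which has the lowest rank in the block, and the first minimizer $y_{a,j}$. Either $y_{a,j}\ne0$, or $j=1$, or $y_{a,j-1}>0$. In each case the progress grows by at most one.

(c) Let $s$ be such a subgradient. All derivatives of $\Gamma$ in $y$ are nonpositive. If $V\ne0$, the $y_a$ part of any subgradient of $\psi$ is $-V_a/\|V\|$ times a probability vector. This would force $\|s\|\ge1/\sqrt N$. Hence $V=0$.

Let $e_a$ be the direction that increases $\zeta_a$ and every $y_{a,j}$ by one, so $\|e_a\|=\sqrt{2N}$. The function $\psi$ is constant along $e_a$. Thus

$$-1<\langle s,e_a\rangle=\langle\nabla\Gamma(x),e_a\rangle\le-\varrho'(2\chi_{a-1}-\zeta_a).$$

If $\chi_{a-1}=1$, this forces $\zeta_a>1$. Then $V_a=0$ gives $y_{a,j}>1$ for all $j$, so $\chi_a=1$. The claim follows by induction from $\chi_0=1$. ∎

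### 5.2 Main theorems

**Theorem 10 (Convex lower bound).** Let Assumption 1 hold, $G>0$ and $T\ge D+\kappa$. There is a convex instance satisfying Assumptions 2–3, in dimension at most $160\Lambda T$, on which every $T$-round zero-respecting algorithm has

$$\mathbb Ef(\hat x)-\min_Xf\ge\frac{R\Phi}{51\sqrt{\Lambda T}}.$$

*Proof.* We use Nemirovski's maximum function [18], at a different resolution on each node. Let $N$ be a power of two in $[80\Lambda T,160\Lambda T]$. Then $\ell_i\le2\kappa\le N/2$. Partition $\{1,\dots,N\}$ into consecutive intervals $I$ of length $\ell_i$, and set

$$f_i(x)=\frac G{2\sqrt{\ell_i}}\max_I\Big(-\sum_{k\in I}x_k\Big).$$

Let $f_i'$ use the first maximizing interval. Its norm is $G/2$, so (2) holds. The oracle returns $\kappa f_i'(x)$ at marked pairs and zero elsewhere. It is unbiased, with variance $(\kappa-1)G^2/4\le\sigma^2$.

Give coordinate $k$ rank $k$. All intervals lying beyond ${\rm prog}(x)$ have sum zero, so only the first of them can be selected. Lemma 8 therefore applies with $\gamma=2$. With probability at least $1/2$, the output vanishes on the last $N/2$ coordinates, and then $f(\hat x)\ge0$.

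On the other hand, $G\sqrt{\ell_i}\ge\sqrt{v_i}$ gives

$$\min_Xf\le f\big(R\mathbb 1/\sqrt N\big)\le-\frac{R\Phi}{2\sqrt N}.$$

The expected error is at least $R\Phi/(4\sqrt N)$, and $4\sqrt{160}<51$. ∎

**Theorem 11 (Nonconvex lower bound).** Let Assumption 1 hold and $G,\Delta>0$. For all $\epsilon$ below a threshold depending on the digraph and on $G,\sigma,L,\Delta$,

$$T_{\rm ncvx}(\epsilon)\ge\frac{c\,L\Delta\Phi^2}{\Lambda^3\epsilon^4},$$

where $c>0$ is absolute. On vertex-transitive digraphs, $\Lambda^3$ can be replaced by $\Lambda$.

*Proof.* Order the nodes so that $v_1\ge\dots\ge v_n$, and let $k$ maximize $k\sqrt{v_k}$. Since $\sum_{i\le n}1/i\le\Lambda$,

$$\frac kn\sqrt{v_k}\ge\frac\Phi\Lambda.\tag{9}$$

Set

$$\alpha=\frac{kG}{3n},\qquad N=\Big\lfloor\frac{\alpha^2}{18\epsilon^2}\Big\rfloor,\qquad\delta=\frac{C_0\alpha}{NL},\qquad Q=\Big\lfloor\frac\Delta{2\alpha\delta}\Big\rfloor.$$

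For small $\epsilon$, we have $N\asymp\alpha^2/\epsilon^2$ and $Q-1\asymp L\Delta/\epsilon^2$, with absolute constants. Define

$$f_i(x)=\mathbb 1\{i\le k\}\,\frac{G\delta}3\,\psi(x/\delta)+\alpha\delta\,\Gamma(x/\delta).$$

Then $f(x)=\alpha\delta(\psi+\Gamma)(x/\delta)$. By Lemma 9(a), Assumption 2 holds and $f(0)-\inf f\le\Delta$.

The oracle returns the gradient of the smooth part exactly. It multiplies the selected subgradient of the convex part by $\kappa$ at marked pairs and by zero elsewhere. It is unbiased, with variance at most $\frac29G^2(\kappa-1)\le\sigma^2$.

Only nodes $i\le k$ can increase the progress, and they have $\ell_i\ge r_k$. By Lemma 9(b), Lemma 8 applies with $\gamma=1/r_k$. Take

$$T=\Big\lfloor\frac{(Q-1)Nr_k}{40\Lambda}\Big\rfloor,$$

which exceeds $D+\kappa$ for small $\epsilon$. With probability at least $1/2$, the output after $T$ rounds has progress at most $(Q-1)N/2$. In that case its block $y_Q$ is zero.

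Every point $x$ with $y_Q=0$ satisfies $\mathcal M(x)\ge\alpha/\sqrt{2N}\ge3\epsilon$. To see this, suppose that $\mathcal M(x)<\alpha/\sqrt{2N}$. Since $2L(x-x^+)\in\partial f(x^+)$, Lemma 9(c) shows that all entries of the block $y_Q$ of $x^+$ exceed $\delta$. Then

$$\mathcal M(x)\ge2L\delta\sqrt N=2C_0\alpha/\sqrt N,$$

a contradiction.

Hence $\mathbb E\mathcal M(\hat x)\ge3\epsilon/2$, so $T_{\rm ncvx}(\epsilon)>T$. By (9), $\alpha^2r_k\ge\Phi^2/(9\Lambda^2)$, which gives the stated bound. In the vertex-transitive case, take $v$ constant by Proposition 1. Then $k=n$ and (9) holds without the factor $\Lambda$. ∎

Theorems 6, 7, 10 and 11 together prove (1).

## 6 Conclusion

For heterogeneous losses with kinks, the network enters the leading term of the optimal complexity. One convex program describes this term on every strongly connected digraph, for convex and weakly convex problems, up to logarithms in $n$. Its primal solution builds the hard instances, and its dual solution gives the weights of a near-optimal push-pull method.

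The method uses knowledge of the digraph and may relay order $n$ vectors per link and round. The lower bounds concern zero-respecting algorithms in high dimension. It remains open whether the logarithmic gaps can be closed, and when $\Phi$ is attainable with a bounded number of vectors per link.
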